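\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_*}
\newcommand{\nm}[1]{\|#1\|_*}

\title{A Short Convergence Proof for Adaptive Serverless Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized Adam, each worker adapts its own learning rate and periodically averages its model with its neighbors. Gao and Huang stated a non-convex convergence bound for this method, with an argument that covers only zero momentum and tacitly assumes identical local objectives. In this paper, we treat that case in a few lines, with smaller constants and no step-size condition. The idea is to leave the true adaptive denominator on the gradient and replace it only on the noise. The same argument extends to momentum, heterogeneous data and compressed communication. The original statement is false in its literal generality. We recover its inequality exactly under three explicit conditions, show that none of them can be dropped, and prove a corrected bound that needs none of them.
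\end{abstract}

\section{Introduction}

Serverless, or decentralized, training lets $K$ workers fit a common model by exchanging messages along the edges of a graph. The goal is to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x)=\E_{\xi\sim\mathcal{D}^{(k)}}F^{(k)}(x;\xi),
\end{equation}
where the losses are smooth and possibly non-convex. Gao and Huang \cite{gh} proposed D-Adam, in which the workers run Adam \cite{adam} locally and communicate once every $p$ steps. In the notation of Sections~\ref{prelim}--\ref{analysis}, their main theorem \cite[Theorem 1]{gh} asserts that, if $0<\tau<1$ and $\eta<\tau^2/(3\sqrt{\beta_2}GL)$, then $\mathcal{E}_T=\frac1T\sum_{t<T}\E\|\nabla f(\bar x_t)\|^2$ satisfies
\begin{equation}\label{printed}
\mathcal{E}_T\le 2(\sqrt{\beta_2}G+1)\left(\frac{f(x_0)-f_*}{\eta T}+\frac{L^2R}{\tau}+\Big(G\sqrt{1-\beta_2}+\frac{\eta L}{2}\Big)\frac{3\sigma^2+6R}{\tau^2}\right),
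\end{equation}
where $R=(1+4/\rho^2)\,d\eta^2p^2G^2/\tau^2$. (The expectation is implicit in \cite{gh}.)

However, no proof can cover this statement literally, because it is false. The argument in \cite{gh} sets the momentum $\beta_1$ to zero. It bounds $\|\nabla f^{(k)}(x)-\nabla f(y)\|$ by $L\|x-y\|$, which presupposes that all workers have the same gradient. It also discards a multiple of $\|\nabla f(\bar x_t)\|^2$ whose coefficient contains $3G\sqrt{1-\beta_2}/\tau^2$, a quantity that no step size makes small.

In this paper, we give a shorter argument in which that last term never appears. Our contributions are as follows.
\begin{itemize}
\item We prove a bound under the three assumptions of \cite{gh} alone, for all $\eta,\tau>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$. Without momentum, the proof consists of two elementary lemmas and three inequalities.
\item The bound implies Eq.~\eqref{printed}, with its exact constants and for every step size, when the local objectives agree, $\beta_2\ge1/4$, and $\beta_1/(1-\beta_1)\le p/(3\rho)$. It also covers the compressed algorithm of \cite{gh}.
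\item We show that Eq.~\eqref{printed} fails if any one of these conditions is removed. The threshold $1/4$ is exact, and the momentum condition is sharp up to an absolute constant.
\end{itemize}

\section{Related Works}

\textbf{Decentralized Training} Tracking the network average and bounding the disagreement by a geometric series is classical \cite{no}, and our Lemma~\ref{period} is of this type. Chen, Li and Li \cite{cll} and Chen et al.\ \cite{ckzl} showed that worker-specific adaptive learning rates can prevent convergence on heterogeneous data. Our first counterexample adapts theirs. The closest recent work is that of Liu et al.\ \cite{liu}, who point out that \cite{gh} does not analyze momentum. They study a variant with a delayed denominator, under a step-size condition and, for Adam, with $\beta_2$ tending to one with the horizon. We know of no later proof of Eq.~\eqref{printed} itself.

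\textbf{Adaptive Learning Rate} The usual way to handle the correlation between Adam's numerator and denominator is to substitute a denominator that is determined by the past \cite{ward,zaheer,defossez}. The proof in \cite{gh} follows Zaheer et al.\ \cite{zaheer}, who require $1-\beta_2$ to be of order at most $\tau^2/G^2$. The simple single-worker proof of D\'efossez et al.\ \cite{defossez} uses a descent lemma for the substituted denominator and a logarithmic summation lemma. Its residual term involves the gradient bound rather than the variance, so it does not give Eq.~\eqref{printed}. We borrow the substitution from these works, and from \cite{defossez} the idea of substituting several recent gradients at once under momentum. The difference is that we substitute only in the noise term.

\textbf{Efficient Communication} The compressed gossip step is due to Koloskova, Stich and Jaggi \cite{choco}. We track the same two errors as they do, but work with norms instead of squared norms, which shortens the calculation.

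\section{Preliminary Knowledge}\label{prelim}

\subsection{Problem Setup}

The minimum value $f_*$ of Eq.~\eqref{problem} is finite. Communication is described by a matrix $W=[w_{kj}]\in\mathbb{R}^{K\times K}$.

\begin{definition}
$W$ is symmetric and doubly stochastic. With its eigenvalues ordered by decreasing modulus, its spectral gap is $\rho=1-|\lambda_2|\in(0,1]$.
\end{definition}

Thus $W$ preserves averages and has norm $1-\rho$ on the vectors orthogonal to $\mathbf{1}$. We put $\omega=\|I-W\|_2$, so that $\rho\le\omega\le2$.

\subsection{Notations}

Products, quotients, square roots and absolute values of vectors are taken coordinatewise. A symbol $y$ without a worker index stands for the family $(y^{(1)},\dots,y^{(K)})$, viewed as a $d\times K$ matrix, and $\bar y$ is its average. A single vector is identified with the constant family. For random families we write
\[
\ip{y}{z}=\frac1K\sum_{k=1}^K\E\langle y^{(k)},z^{(k)}\rangle,\qquad \nm{y}^2=\ip{y}{y}.
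\]
Averaging is an orthogonal projection for this inner product, so $\nm{\bar y}\le\nm{y}$ and $\nm{y-\bar y}\le\nm{y}$. We use the convention $0^0=1$.

\section{Adaptive Decentralized Training Approach}

We recall the two algorithms of \cite{gh}.

\subsection{Decentralized Adam}

All workers start at the same point $x_0$, with $m_{-1}=v_{-1}=0$. At iteration $t$, worker $k$ draws a fresh sample and computes the unbiased gradient $g_t^{(k)}=\nabla F^{(k)}(x_t^{(k)};\xi_t^{(k)})$. The \emph{local step} is
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+\frac12}=x_t-\eta\frac{m_t}{\sqrt{v_t}+\tau}.
\]
If $p$ divides $t+1$, D-Adam performs the \emph{communication step} $x_{t+1}=x_{t+\frac12}W$. Otherwise $x_{t+1}=x_{t+\frac12}$.

\subsection{Decentralized Adam with Compressed Communication}

\begin{definition}
For $\delta\in(0,1]$, a $\delta$-contraction is a map $Q:\mathbb{R}^d\to\mathbb{R}^d$ with $\|x-Q(x)\|^2\le(1-\delta)\|x\|^2$ for all $x$.
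\end{definition}

CD-Adam keeps public copies $\hat x_t$ of the models, which we initialize at $\hat x_0=x_0$. They change only in the communication step, which becomes
\[
x_{t+1}=x_{t+\frac12}+\gamma\hat x_t(W-I),\qquad \hat x_{t+1}=\hat x_t+Q(x_{t+1}-\hat x_t),
\]
with $Q$ applied to each column. The local step printed in \cite{gh} for this algorithm is the case $\beta_1=0$. We allow any $\beta_1<1$.

\section{Convergence Analysis}\label{analysis}

\subsection{Assumptions}

The assumptions are those of \cite{gh}. They hold for all workers $k$, coordinates $j$ and points $x,y$.

\begin{assumption}\label{a1}
\textbf{(Smoothness)} $\|\nabla f^{(k)}(x)-\nabla f^{(k)}(y)\|\le L\|x-y\|$.
\end{assumption}
\begin{assumption}\label{a2}
\textbf{(Bounded gradient variance)} $\E[\nabla F^{(k)}(x;\xi)-\nabla f^{(k)}(x)]_j^2\le\sigma_j^2$.
\end{assumption}
\begin{assumption}\label{a3}
\textbf{(Bounded gradient)} $|[\nabla F^{(k)}(x;\xi)]_j|\le G$.
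\end{assumption}

We abbreviate $\Delta=f(x_0)-f_*$ and
\[
\sigma^2=\sum_{j=1}^d\sigma_j^2,\quad \ell=\frac{\eta\sqrt d\,G}{\tau},\quad \kappa=\frac{\beta_1}{1-\beta_1},\quad \zeta^2=\sup_x\frac1K\sum_{k=1}^K\|\nabla f^{(k)}(x)-\nabla f(x)\|^2 .
\]
Here $\ell$ bounds the length of a local step and $\kappa$ is the mean delay caused by momentum. The heterogeneity $\zeta$ is finite by Assumption~\ref{a3}, so it is not an additional hypothesis.

\subsection{Convergence Rate}

\textbf{Challenges} The denominator $\sqrt{v_t}+\tau$ depends on $g_t$. Replacing it in the whole update costs an error proportional to $g_t^2$, which must then be expanded and absorbed. But only the noise needs a denominator determined by the past. The true gradient makes progress under \emph{any} denominator in $[\tau,G+\tau]$, however correlated. We therefore split the gradient first and substitute afterwards, which costs only a variance. The proofs of the theorems are in the Appendix.

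\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, for all $\eta,\tau>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$ and integers $p,T\ge1$, D-Adam satisfies
\begin{equation}\label{ours}
\mathcal{E}_T\le(G+2\tau)\left(\frac{\Delta}{\eta T}+\frac{D^2}{\tau}+\Big(G\sqrt{1-\beta_2}+\frac{\eta L}{2}\Big)\frac{3\sigma^2}{\tau^2}\right),\qquad D=\zeta+L\ell\Big(\frac p\rho+3\kappa\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{exact}
Let $0<\tau<1$, $\zeta=0$ and $\beta_2\ge1/4$. If $3\kappa\le p/\rho$, then Eq.~\eqref{printed} holds for every $\eta>0$. For arbitrary $\beta_1<1$, it holds with $p$ replaced by $\max\{p,3\rho\kappa\}$ in $R$.
\end{corollary}

\begin{proof}
We have $G+2\tau\le2(\sqrt{\beta_2}G+1)$ and $D^2\le4L^2\ell^2\max\{p,3\rho\kappa\}^2/\rho^2\le L^2R$.
\end{proof}

\begin{corollary}\label{speedup}
Let $\zeta=\beta_1=0$, fix $\tau$, and let the workers sample independently. If $\eta=\sqrt{K/T}$ and $1-\beta_2\le1/(KT)$, then
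$\mathcal{E}_T=O\big(\frac1{\sqrt{KT}}+\frac{Kp^2}{\rho^2T}\big)$.
\end{corollary}

\begin{remark}
This is a linear speedup when $p\le\rho\,T^{1/4}K^{-3/4}$. For fixed $\beta_2<1$ and $\tau$, the term $G\sqrt{1-\beta_2}\,\sigma^2/\tau^2$ in Eqs.~\eqref{printed} and \eqref{ours} does not decay with $T$. The corollaries in \cite{gh} omit this term, and we do not claim them in that form.
\end{remark}

\begin{theorem}\label{compressed}
Under the hypotheses of Theorem~\ref{main}, if $0<\gamma\le\rho\delta/(4\omega^2+5\rho)$, then CD-Adam satisfies Eq.~\eqref{ours} with $\rho$ replaced by $\gamma\rho/3$.
\end{theorem}

\begin{corollary}\label{exact2}
Let $0<\tau<1$, $\zeta=\beta_1=0$ and $\beta_2\ge1/4$, and take $\gamma=\rho\delta/(16\rho+\rho^2+4\omega^2+2\rho\omega^2-8\rho\delta)$ as in \cite{gh}. Then CD-Adam satisfies Eq.~\eqref{printed} with $R=4\big(1+\frac{13448}{\rho^4\delta^2}\big)p^2\ell^2$, for every $\eta>0$.
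\end{corollary}

\begin{proof}
The denominator of $\gamma$ lies between $4\omega^2+8\rho$ and $41$. Hence Theorem~\ref{compressed} applies, and $D^2\le123^2L^2\ell^2p^2/(\rho^4\delta^2)\le L^2R$.
\end{proof}

\begin{remark}
Corollary~\ref{exact2} is the bound of \cite[Theorem 2]{gh}, except that the latter is printed without the leading factor $2$. The second example below shows that the printed version fails for every $\beta_2<1$.
\end{remark}

\section{Counterexamples}

Each example violates just one of the conditions on $\zeta$, $\beta_2$ and $\kappa$ in Corollary~\ref{exact}. We take $d=1$, $\tau=1/2$ and exact gradients, so $\sigma>0$ may be chosen arbitrarily small. In each case $\eta$ is small enough to meet the step-size condition of \cite{gh}.

\textbf{Heterogeneous data} Following \cite{cll}, we let two workers outvote a third. Take $K=3$, $\beta_1=0$, any $\beta_2\in[1/4,1)$, and
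\[
f(x)=\tfrac1{10}\sqrt{1+x^2},\qquad f^{(1)}(x)=f(x)+2x,\qquad f^{(2)}(x)=f^{(3)}(x)=f(x)-x.
\]
The first worker's gradients lie in $[1.9,2.1]$, and the others' lie in $[-1.1,-0.9]$. Hence
\[
\liminf_{t\to\infty}\,(\bar x_{t+1}-\bar x_t)\ge\frac\eta3\Big(2\cdot\frac{0.9}{1.6}-\frac{2.1}{2.4}\Big)=\frac{\eta}{12}.
\]
So $\bar x_t\to+\infty$ and $\mathcal{E}_T\to1/100$ for every $\eta$. The right side of Eq.~\eqref{printed} tends to zero as $T\to\infty$ and then $\eta,\sigma\to0$.

\textbf{Small $\beta_2$} Give every worker the Huber loss with $f(0)=0$ and $f'(x)=\max\{-G,\min\{G,x\}\}$. Let $\beta_1=0$, $\beta_2<1$, and
\[
x_0=G+\sum_{t<T}\frac{\eta G}{G(1-\beta_2^{t+1})^{1/2}+\tau}.
\]
The summands are exactly the first $T$ steps, so the iterates stay in $[G,\infty)$ and $\mathcal{E}_T=G^2$. Moreover $\Delta/(\eta T)\to G^2/(G+\tau)$ as $T\to\infty$. Letting $\eta,\sigma\to0$ afterwards, we see that the leading factor in Eq.~\eqref{printed} must be at least $G+\tau$. For large $G$, this rules out $2(\sqrt{\beta_2}G+1)$ when $\beta_2<1/4$, and it rules out $\sqrt{\beta_2}G+1$ when $\beta_2<1$.

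\textbf{Large momentum} Use the same loss with $G=L=1$, $x_0=2$ and any $\beta_2\ge1/4$. Set $\eta=\varepsilon\rho/p$, $\sigma^2=\varepsilon$ and $T=\lceil1/(\varepsilon\eta)\rceil$. Then $\Delta=3/2$ and $R\le20\varepsilon^2$, so the right side of Eq.~\eqref{printed} is at most $78\varepsilon+3040\varepsilon^2$. This is less than $1$ for $\varepsilon=1/200$. Since $|m_t|\le(1-\beta_1)(t+1)$, for $t<T$ we have
\[
|\bar x_t-x_0|\le\eta(1-\beta_1)T^2\le\frac{4p}{\varepsilon^3\rho(1+\kappa)}.
\]
If $\kappa\ge4\varepsilon^{-3}p/\rho$, these iterates stay in $[1,\infty)$ and $\mathcal{E}_T=1$. The same happens for $\beta_1=1$, when the algorithm never moves.

\section{Conclusion}

We gave a short convergence proof for decentralized Adam by separating the gradient from its noise before touching the adaptive denominator. It needs no step-size condition and covers momentum, heterogeneity and compression. It yields the inequality of Gao and Huang under three conditions, each of which is needed.

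\section{Appendix}

\subsection{Proof of Theorem~\ref{main}}

Let $\mathcal{F}_t$ be generated by the samples drawn before iteration $t$, and write
\[
a_t=\nabla f(\bar x_t),\qquad c_t^{(k)}=\nabla f^{(k)}(x_t^{(k)}),\qquad e_t=g_t-c_t,\qquad h_t=\sqrt{v_t}+\tau,\qquad u_t=m_t/h_t .
\]
The noise satisfies $\E[e_t\mid\mathcal{F}_t]=0$ and $\nm{e_t}\le\sigma$. In particular, the $e_t$ are pairwise orthogonal. The entries of $a_t,c_t,m_t$ lie in $[-G,G]$, and those of $h_t$ lie in $[\tau,G+\tau]$. Communication preserves the average, so $\bar x_{t+1}=\bar x_t-\eta\bar u_t$. Smoothness then gives
\begin{equation}\label{descent}
\frac{\E[f(\bar x_t)-f(\bar x_{t+1})]}{\eta}\ge\ip{a_t}{u_t}-\frac{\eta L}2\nm{u_t}^2,\qquad \nm{a_{t+1}-a_t}\le\eta L\nm{u_t}\le L\ell .
\end{equation}

\begin{lemma}\label{period}
Suppose a nonnegative quantity starts at zero, grows by at most $\lambda$ in each local step, and is multiplied by at most $1-\alpha$ in each communication step, where $0<\alpha\le1$. Then it is at most $\lambda(p/\alpha-1)$ at the start of every iteration.
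\end{lemma}

\begin{proof}
Assume inductively that it is at most $\lambda(p/\alpha-p)$ when a period begins. The claimed bound then holds through the next $p-1$ local steps. After the $p$-th local step and the communication, the quantity is at most $(1-\alpha)\lambda p/\alpha=\lambda(p/\alpha-p)$ again.
\end{proof}

The lemma applies to $\nm{x_t-\bar x_t}$ with $\lambda=\ell$ and $\alpha=\rho$. Therefore
\begin{equation}\label{local}
\nm{c_t-a_t}\le\zeta+L\nm{x_t-\bar x_t}\le r:=\zeta+L\ell(p/\rho-1).
\end{equation}
The network plays no further role. Note that $D=r+(1+3\kappa)L\ell$.

\begin{lemma}\label{signal}
For any square-integrable random families $a,b,c$, and any random $h$ with entries in $[\tau,G+\tau]$,
\[
\ip{b}{c/h}\ge\frac{\nm{a}^2}{G+2\tau}-\frac{\nm{b-a}^2+\nm{c-a}^2}{2\tau}.
\]
\end{lemma}

\begin{proof}
It suffices to treat real numbers. Put $y=(b+c)/2$ and $z=(b-c)/2$, so that $y^2=bc+z^2$. By Cauchy--Schwarz and $h\ge\tau$,
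\[
\frac{a^2}{h+\tau}\le\frac{y^2}{h}+\frac{(a-y)^2}{\tau}\le\frac{bc}{h}+\frac{z^2+(a-y)^2}{\tau}=\frac{bc}{h}+\frac{(b-a)^2+(c-a)^2}{2\tau}.\qedhere
\]
\end{proof}

We first prove the case considered in \cite{gh}. The general proof follows the same pattern and does not depend on this one.

\begin{proof}[Proof of Theorem~\ref{main} for $\beta_1=0$]
Here $u_t=(c_t+e_t)/h_t$, so $\frac12\nm{u_t}^2\le\nm{c_t/h_t}^2+\sigma^2/\tau^2$. With $b_t=a_t-\eta Lc_t/h_t$, Eq.~\eqref{descent} gives
\begin{equation}\label{zero}
\frac{\E[f(\bar x_t)-f(\bar x_{t+1})]}{\eta}\ge\ip{b_t}{c_t/h_t}+\ip{a_t/h_t}{e_t}-\frac{\eta L\sigma^2}{\tau^2}.
\end{equation}
Since $\nm{b_t-a_t}\le L\ell$, Lemma~\ref{signal} and Eq.~\eqref{local} bound the first term:
\[
\ip{b_t}{c_t/h_t}\ge\frac{\nm{a_t}^2}{G+2\tau}-\frac{L^2\ell^2+r^2}{2\tau}.
\]
For the second term, let $\tilde h_t=\sqrt{\beta_2v_{t-1}+(1-\beta_2)c_t^2}+\tau$, which is $\mathcal{F}_t$-measurable. The triangle inequality in $\mathbb{R}^2$ gives $|h_t-\tilde h_t|\le\sqrt{1-\beta_2}\,|e_t|$. Hence
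\[
|\ip{a_t/h_t}{e_t}|=|\ip{a_t/h_t-a_t/\tilde h_t}{e_t}|\le G\sqrt{1-\beta_2}\,\frac{\sigma^2}{\tau^2}.
\]
Sum Eq.~\eqref{zero} over $t<T$ and use $L^2\ell^2+r^2\le D^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for all $\beta_1<1$]
We let the momentum run out after time $T$, so that every gradient receives its full weight. That is, for $t\ge T$ we set $g_t=c_t=e_t=0$ and $h_t=h_{T-1}$, and continue the recursions for $m_t$ and $\bar x_t$. This leaves $\mathcal{E}_T$ unchanged and keeps Eq.~\eqref{descent} valid. All series below converge absolutely, by geometric decay. Set $u_t=0$ for $t<0$, and let $U=\sum_t\nm{u_t}^2$.

The weights $\pi_i=(1-\beta_1)\beta_1^i$, $i\ge0$, form a distribution with mean $\kappa$ and variance $\kappa(1+\kappa)$. Split $m_t=\mu_t+n_t$, where $\mu_t=\sum_{s=0}^t\pi_{t-s}c_s$ and $n_t=\sum_{s=0}^t\pi_{t-s}e_s$. Summing Eq.~\eqref{descent} over all $t\ge0$ gives
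\begin{equation}\label{total}
\frac\Delta\eta\ge\sum_t\ip{a_t}{\mu_t/h_t}+\sum_t\ip{a_t/h_t}{n_t}-\frac{\eta L}2U .
\end{equation}

\emph{The noise.} We write the exponential average as a combination of sums over windows:
\[
n_t=\sum_{i\ge0}\nu_i\sum_{q\in J_{t,i}}e_q,\qquad \nu_i=\pi_i-\pi_{i+1},\qquad J_{t,i}=\{t-i,\dots,t\}\cap\{0,\dots,T-1\}.
\]
Fix a nonempty window $J=J_{t,i}$ with first element $s$, and put $S=\sum_{q\in J}e_q$. Let $\tilde h$ be $h_t$ with every $g_q$, $q\in J$, replaced by $a_s$. Then $a_s/\tilde h$ is $\mathcal{F}_s$-measurable, hence orthogonal to $S$. Coordinatewise,
\[
|h_t-\tilde h|\le\sqrt{1-\beta_2}\Big(\sum_{q\in J}(g_q-a_s)^2\Big)^{1/2},\qquad \frac{\sqrt{1-\beta_2}\,|a_s|}{\tilde h}\le\theta:=\min\Big\{1,\frac{G\sqrt{1-\beta_2}}{\tau}\Big\}.
\]
The first inequality is the Euclidean triangle inequality, and the second follows from $\tilde h\ge\tau+\sqrt{1-\beta_2}\,|a_s|$. Also $\nm{S}\le\sigma\sqrt{|J|}$, and Eqs.~\eqref{descent} and \eqref{local} give $\nm{g_q-a_s}\le\sigma+r+iL\ell$ for $q\in J$. Thus
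\begin{align*}
|\ip{a_t/h_t}{S}|&=\Big|\Big\langle\frac{a_t-a_s}{h_t}+\frac{a_s(\tilde h-h_t)}{h_t\tilde h},\,S\Big\rangle_*\Big|\\
&\le\frac{\sigma\sqrt{|J|}}{\tau}\Big(\eta L\sum_{q=t-i}^{t-1}\nm{u_q}+\theta\sqrt{|J|}\,(\sigma+r+iL\ell)\Big)\\
&\le\frac{\eta L\,i}{2}\sum_{q=t-i}^{t-1}\nm{u_q}^2+|J|\Big(\frac{\eta L\sigma^2}{2\tau^2}+\frac{\theta\sigma(\sigma+r+iL\ell)}{\tau}\Big).
\end{align*}
Multiply by $\nu_i$ and sum over $t$ and $i$. Since $\sum_t|J_{t,i}|=(i+1)T$, $\sum_i\nu_i(i+1)=1$ and $\sum_i\nu_ii^2\le\sum_i\nu_ii(i+1)=2\kappa$, we obtain
\begin{equation}\label{noise}
\sum_t|\ip{a_t/h_t}{n_t}|\le\kappa\eta LU+T\Big(\frac{\eta L\sigma^2}{2\tau^2}+\frac{\theta\sigma(\sigma+D)}{\tau}\Big).
\end{equation}

\emph{The gradient.} By orthogonality, $\sum_t\nm{n_t}^2\le T\sigma^2\sum_i\pi_i^2=T\sigma^2/(1+2\kappa)$. So the multiples of $U$ in Eqs.~\eqref{total} and \eqref{noise} add up to
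\begin{equation}\label{quad}
(\tfrac12+\kappa)\eta LU\le(1+2\kappa)\eta L\sum_t\nm{\mu_t/h_t}^2+\frac{T\eta L\sigma^2}{\tau^2}.
\end{equation}
Put $b_t=a_t-(1+2\kappa)\eta L\mu_t/h_t$, so that $\nm{b_{s+i}-a_s}\le(i+1+2\kappa)L\ell$. The terms involving $\mu_t$ in Eqs.~\eqref{total} and \eqref{quad} combine to
\begin{equation}\label{grad}
\sum_t\ip{b_t}{\mu_t/h_t}=\sum_{s<T}\sum_{i\ge0}\pi_i\ip{b_{s+i}}{c_s/h_{s+i}}\ge\frac{T\mathcal{E}_T}{G+2\tau}-\frac{3TD^2}{4\tau}.
\end{equation}
Here we used Lemma~\ref{signal} with $a=a_s$, together with
\[
r^2+L^2\ell^2\sum_i\pi_i(i+1+2\kappa)^2=r^2+L^2\ell^2\big((1+3\kappa)^2+\kappa(1+\kappa)\big)\le\tfrac32D^2 .
\]
Eqs.~\eqref{total}--\eqref{grad} now yield
\[
\frac{\mathcal{E}_T}{G+2\tau}\le\frac{\Delta}{\eta T}+\frac{3D^2}{4\tau}+\frac{3\eta L\sigma^2}{2\tau^2}+\frac{\theta\sigma(\sigma+D)}{\tau}.
\]
Finally, $\sigma D\le2\sigma^2+D^2/8$ gives $\theta\sigma(\sigma+D)\le3G\sqrt{1-\beta_2}\,\sigma^2/\tau+D^2/8$, and Eq.~\eqref{ours} follows.
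\end{proof}

\subsection{Proof of Theorem~\ref{compressed}}

Compressed communication also preserves the average, so only the disagreement bound in Eq.~\eqref{local} has to be replaced. Let $A=\nm{x-\bar x}$ and $B=\nm{x-\hat x}$ just before a communication step, and let primes denote the values just after it. We have $\gamma\le1$, $\sqrt{1-\delta}\le1-\delta/2$, and
\[
x'=x+\gamma(x-\bar x)(W-I)+\gamma(\hat x-x)(W-I).
\]
The triangle inequality therefore gives
\[
A'\le(1-\gamma\rho)A+\gamma\omega B,\qquad B'\le\sqrt{1-\delta}\,\nm{x'-\hat x}\le(1-\delta/2)B+\gamma\omega(A+B).
\]
For $V=A+\frac{\rho}{2\omega}B$, it follows that
\[
V'\le\Big(1-\frac{\gamma\rho}2\Big)A+\Big(1-\frac\delta2+\gamma\omega+\frac{2\gamma\omega^2}{\rho}\Big)\frac{\rho}{2\omega}B\le\Big(1-\frac{\gamma\rho}2\Big)V,
\]
because $\gamma(4\omega^2+2\omega\rho+\rho^2)\le\gamma(4\omega^2+5\rho)\le\rho\delta$. Initially $V=0$, and a local step increases $V$ by at most $3\ell/2$, since $\rho\le\omega$. By Lemma~\ref{period},
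\[
\nm{x_t-\bar x_t}\le\frac{3\ell}2\Big(\frac{2p}{\gamma\rho}-1\Big)\le\ell\Big(\frac{3p}{\gamma\rho}-1\Big).
\]
This gives Eq.~\eqref{local} with $\gamma\rho/3$ in place of $\rho$. The rest of the proof of Theorem~\ref{main} is unchanged. \qed

\subsection{Proof of Corollary~\ref{speedup}}

Smoothness gives the first inequality in Eq.~\eqref{descent} with $\nm{\bar u_t}$ in place of $\nm{u_t}$. Hence $\sigma^2/\tau^2$ in Eq.~\eqref{zero} may be replaced by $\nm{\overline{e_t/h_t}}^2$. Given $\mathcal{F}_t$, the vectors $e_t^{(k)}/\tilde h_t^{(k)}$ are independent and centered. Using $|e_t|\le2G$, we get
\[
\nm{\overline{e_t/h_t}}\le\nm{\overline{e_t/\tilde h_t}}+\nm{e_t/h_t-e_t/\tilde h_t}\le\frac{\sigma}{\tau\sqrt K}+\frac{2G\sqrt{1-\beta_2}\,\sigma}{\tau^2}=O(K^{-1/2}).
\]
Summing as before gives $\mathcal{E}_T=O\big(\frac1{\eta T}+\frac{\eta^2p^2}{\rho^2}+\sqrt{1-\beta_2}+\frac\eta K\big)$. The stated choices of $\eta$ and $\beta_2$ complete the proof. \qed

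\end{document}
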